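\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Levenberg--Marquardt method with Singular Scaling beyond the error bound:
a sharp damping threshold for nonzero residual problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On nonzero residual least-squares problems, the Levenberg--Marquardt method, with or
without singular scaling, is commonly analyzed with the damping
$\lambda_k=\|\nabla\phi(x_k)\|^r$ and under an error bound. We study the convergence of
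its iterates when the error bound is dropped. With an Armijo line search, if a
completeness condition and a {\L}ojasiewicz inequality of exponent $1-1/q$ hold at a limit
point, the iterates converge for $r<2/(q-1)$, whatever the residual. Our main result is
that analyticity does not improve this threshold. For every even $q\ge4$ and
$2/(q-1)<r<2$, we construct an analytic problem in six variables with that exponent, and
initial points, for which the method takes only full steps and its bounded iterates
accumulate on a whole segment of global minimizers. Thus no exponent $0<r<2$ guarantees
convergence on analytic problems. A second construction fails from an open set of initial
points, for $0<r<2$ without line search and for $0<r<2/3$ with it. Finally, we give a
damping rule with memory for which, on analytic problems, the iterates converge whenever
they have a limit point satisfying the completeness condition. The rate is R-linear under
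the error bound, and quadratic if the second order term of the Hessian also vanishes at
nearby stationary points.
\end{abstract}

\section{Introduction}

We consider the nonlinear least-squares problem
\begin{equation}\label{prob}
\min_{x\in\R^n}\ \phi(x):=\tfrac12\|F(x)\|^2,
\end{equation}
where $F:\R^n\to\R^m$ is twice continuously differentiable, with Jacobian $J$. The
residual need not vanish at a solution, and the points of
$X^*=\{x:\nabla\phi(x)=0\}$ need not be isolated. The Levenberg--Marquardt method with
Singular Scaling (LMMSS) of Boos, Gon\c{c}alves and Baz\'an \cite{Boos} is
\begin{equation}\label{lm}
(J_k^TJ_k+\lambda_kL^TL)d_k=-g_k,\q\qquad x_{k+1}=x_k+\alpha_kd_k,
\end{equation}
where $J_k=J(x_k)$, $g_k=\nabla\phi(x_k)$, $\lambda_k>0$, and $L^TL$ may be singular.
The classic method is the case $L=I$. The purpose of $L$ is to steer the iterates towards
a preferred solution among many. It is therefore a basic question whether the iterates
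select a solution at all.

Since the work of Yamashita and Fukushima \cite{YF}, convergence to nonisolated solutions
has usually been derived from an error bound; see \cite{FanYuan,Fischer,Boos} for zero
residual and \cite{Behling,Bergou} for nonzero residual. Fast convergence calls for
$\lambda_k\to0$, and when the residual does not vanish the natural choice is
\begin{equation}\label{power}
\lambda_k=\|g_k\|^r .
\end{equation}
Filippozzi, Boos, Gon\c{c}alves and Baz\'an \cite{FBGB} analyze LMMSS with
$0<r\le1$. They prove local convergence of $\{x_k\}$ under the error bound
$\omega\dist(x,X^*)\le\|\nabla\phi(x)\|$ together with a smallness condition on the
nonlinearity and the residual. Without these hypotheses, their analysis concerns only the
stationarity of limit points.

One might expect both hypotheses to be unnecessary for analytic $F$. By the
{\L}ojasiewicz inequality \cite{Loj}, bounded iterates of descent methods that satisfy an
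angle condition and the Armijo condition converge on every analytic function \cite{AMA}.
However, the angle condition can be lost when $\lambda_k\to0$. For zero residual,
Ahookhosh et al.\ \cite{AAFV} overcome this by taking the damping exponent small in terms
of the {\L}ojasiewicz exponent of the problem; see also \cite{AFV}. As far as we know, it
has not been decided whether some fixed $r>0$ in \eqref{power} works for all analytic
problems with nonzero residual.

We show that no $r\in\,]0,2[$ does, and we locate the threshold. All the results assume
the completeness condition of \cite{Boos,FBGB}, which is automatic for $L=I$.
\begin{enumerate}
\item If $\phi$ has {\L}ojasiewicz exponent $1-1/q$ at a limit point and $r<2/(q-1)$,
then LMMSS with an Armijo line search converges (Theorem~\ref{t:pos}). This half adapts
the argument of \cite{AMA}.
\item If $q\ge4$ is even, $2/(q-1)<r<2$, $n\ge6$ and $\rank L\ge5$, there is an analytic
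problem with exponent $1-1/q$ on which some bounded runs do not converge
(Theorem~\ref{t:main}). Its stationary points form a smooth hypersurface of global
minimizers, and every step is a full step. In particular, the standard choice
$\lambda_k=\|g_k\|$ can fail when the error bound is merely weakened to
$\omega\dist(x,X^*)^3\le\|\nabla\phi(x)\|$.
\item For $\rank L\ge4$, failure can occur from an open set of initial points: for
$0<r<2$ when $\alpha_k=1$, and for $0<r<2/3$ with the line search
(Theorem~\ref{t:open}).
\item A damping rule that remembers the smallest gradient norm and the last step size
restores convergence on analytic problems, for every run that has a limit point. It is
R-linear under the error bound, for any residual, and quadratic under the hypotheses that
give this rate in \cite{FBGB} (Theorem~\ref{t:alg}).
\end{enumerate}

The failure is caused by the variation of the damping. We build a planar problem in which
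the Gauss--Newton direction turns counterclockwise on one family of sectors, the steepest
descent direction does so on another, and the two families cover all directions. Further
variables make $\|g_k\|$ rise and fall so that \eqref{power} always selects a direction
that turns counterclockwise. The planar component then spirals into the origin. One more
coordinate, which moves only while the damping is small, is carried back and forth over a
fixed distance in each turn.

Nonconvergent gradient trajectories of $C^\infty$ functions are classical; see
\cite{AMA}. Grandjean \cite{Grandjean} showed that gradient trajectories for a degenerate
analytic metric can spiral into a point. Here the metric is dictated by the algorithm and
there is no limit. Our trigonometric residuals are suggested by an example in
\cite{Behling,FBGB}, and Section~\ref{s:open} uses a period-two oscillation akin to the
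self-stabilization of gradient descent studied in \cite{Damian}.

Section~\ref{s:ass} states the assumptions and Section~\ref{s:aux} contains three lemmas.
The threshold is established in Section~\ref{s:loc}. Section~\ref{s:glob} presents the new
damping rule, Section~\ref{s:ex} gives two examples, and Section~\ref{s:fin} records what
remains open.

\section{Assumptions}\label{s:ass}

The linear system in \eqref{lm} is a normal equation. It always has a solution, and every
solution is a descent direction if $g_k\ne0$. We consider infinite sequences with
$g_k\neq0$. \emph{Pure LMMSS} takes $\alpha_k=1$. \emph{LMMSS with line search} fixes
$\nu,\zeta\in\,]0,1[$ and takes the largest $\alpha_k\in\{1,\zeta,\zeta^2,\dots\}$ with
\begin{equation}\label{armijo}
\phi(x_k+\alpha_kd_k)\le\phi(x_k)+\nu\alpha_kg_k^Td_k .
\end{equation}
The following assumptions refer to a point $x^*$ and a closed ball $B(x^*,\delta)$.

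\begin{assumption}[Completeness]\label{a:comp}
There is $\gamma>0$ with $\|J(x)d\|^2+\|Ld\|^2\ge\gamma\|d\|^2$ for all
$x\in B(x^*,\delta)$ and $d\in\R^n$.
\end{assumption}

We say that completeness holds \emph{uniformly} if one $\gamma$ serves for all
$x\in\R^n$.

\begin{assumption}[{\L}ojasiewicz exponent $\theta$]\label{a:loj}
There are $\theta\in[1/2,1[$ and $C>0$ with
$|\phi(x)-\phi(x^*)|^\theta\le C\|\nabla\phi(x)\|$ on $B(x^*,\delta)$.
\end{assumption}

If $F$ is real analytic, Assumption~\ref{a:loj} holds at every point, for some $\theta$
and $\delta$ \cite{Loj}. The next two assumptions are Assumptions~2 and~4 of
\cite{FBGB}. We use them only to obtain rates.

\begin{assumption}[Error bound]\label{a:eb}
There is $\omega>0$ with $\omega\dist(x,X^*)\le\|\nabla\phi(x)\|$ on $B(x^*,\delta)$.
\end{assumption}

\begin{assumption}\label{a:S}
There are $C,\varepsilon>0$ with $\|J(x)^TF(\bar x)\|\le C\|x-\bar x\|^{1+\varepsilon}$
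for all $x\in B(x^*,\delta)$ and $\bar x\in X^*\cap B(x^*,\delta)$.
\end{assumption}

\begin{remark}\label{r:eb}
Let $F$ be analytic and $x^*\in X^*$. By Assumption~\ref{a:loj}, $\phi$ is constant on
$X^*$ near $x^*$, so $|\phi(x)-\phi(x^*)|=O(\dist(x,X^*)^2)$. Hence
Assumption~\ref{a:eb} gives $\theta=1/2$. Write $\nabla^2\phi=J^TJ+S$. The derivative of
$x\mapsto J(x)^TF(\bar x)$ at $\bar x$ is $S(\bar x)$. So, up to reducing $\delta$,
Assumption~\ref{a:S} says that $S=0$ on $X^*\cap B(x^*,\delta)$.
\end{remark}

\begin{definition}
A \emph{damping function of exponent $r$} is a continuous nondecreasing function
$\rho:\,]0,\infty[\,\to\,]0,\infty[$ with $\log\rho(s)/\log s\to r$ as $s\to0$.
\end{definition}

\section{Auxiliary Results}\label{s:aux}

We write $X\lesssim Y$ if $X\le CY$ for a constant $C$ independent of the iterate, and
$X\asymp Y$ if also $Y\lesssim X$.

\begin{lemma}\label{l:step}
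Consider LMMSS with line search under Assumption~\ref{a:comp}, fix $\bar\lambda>0$, and
put $\Delta_k=\phi(x_k)-\phi(x_{k+1})$. If $x_k\in B(x^*,\delta)$ and
$\lambda_k\le\bar\lambda$, then
\begin{equation}\label{step}
\|x_{k+1}-x_k\|\lesssim\frac{\Delta_k}{\sqrt{\lambda_k}\,\|g_k\|},\quad
\|x_{k+1}-x_k\|^2\lesssim\frac{\Delta_k}{\lambda_k},\quad
\Delta_k\gtrsim\alpha_k\|g_k\|^2,\quad \alpha_k\gtrsim\lambda_k .
\end{equation}
\end{lemma}

\begin{proof}
The eigenvalues of $W=J_k^TJ_k+\lambda_kL^TL$ lie between
$\gamma\min\{1,\lambda_k\}$ and a constant. Therefore
$-g_k^Td_k=d_k^TWd_k=g_k^TW^{-1}g_k$ is $\gtrsim\lambda_k\|d_k\|^2$ and
$\gtrsim\|g_k\|^2$, and hence $\gtrsim\sqrt{\lambda_k}\|d_k\|\|g_k\|$. With
\eqref{armijo} and $\alpha_k\le1$, this gives the first three inequalities. Next,
$\|d_k\|\lesssim1/\lambda_k$. So if $\alpha/\lambda_k$ is below a suitable constant, then
$x_k+\alpha d_k\in B(x^*,2\delta)$ and
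\[
\phi(x_k+\alpha d_k)-\phi(x_k)\le\alpha g_k^Td_k+C\alpha^2\|d_k\|^2\le\nu\alpha g_k^Td_k .
\]
This gives the last inequality.
\end{proof}

With nonzero residual, the objective and the Gauss--Newton matrix can be prescribed
almost independently.

\begin{lemma}\label{l:emb}
Let $\Psi:\R^n\to\R^l$ and $f:\R^n\to[0,\infty[$ be polynomial maps, and let
\begin{equation}\label{F}
F=(\cos\Psi_1,\sin\Psi_1,\dots,\cos\Psi_l,\sin\Psi_l,\,1+f).
\end{equation}
Then $\phi=(l+1)/2+f+f^2/2$. If $G=D\Psi^TD\Psi+\lambda L^TL$ is positive definite, the
LMMSS direction is
\begin{equation}\label{dir}
d=-\kappa\,G^{-1}\nabla f,\qquad \kappa=\frac{1+f}{1+\nabla f^TG^{-1}\nabla f}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\nabla\phi=(1+f)\nabla f$ and $J^TJ=D\Psi^TD\Psi+\nabla f\nabla f^T$. Multiply
\eqref{dir} by $G+\nabla f\nabla f^T$.
\end{proof}

\begin{remark}\label{r:L}
In the constructions we may assume $L^TL=\operatorname{diag}(I_p,0)$, where
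$p=\rank L$. A linear change of variables achieves this. For given $\lambda_k$ it
commutes with \eqref{lm} and \eqref{armijo}, and it changes norms by bounded factors,
which the proofs allow. Surplus coordinates are appended to $\Psi$ and do not enter $f$,
so they never move. We omit them.
\end{remark}

We now describe the planar problem. For $z\in\R^2\setminus\{0\}$ put
\[
t=2z_1^2+z_2^2,\qquad a=\frac{z_1z_2}{t},\qquad b=\frac{2z_1^2-z_2^2}{t},\qquad
H=t^2\bigl(2+(1+a)b\bigr).
\]
Then $8a^2+b^2=1$, and $H$ is a quartic form with $t^2/2\le H\le4t^2$. For an even
integer $A\ge144$ define the polynomial maps
\[
\sigma=H^{36}\,t^{(A-144)/2},\qquad \Phi(z)=\sigma(z)\,z .
\]
The form $\sigma$ has degree $A$, and $\sigma^2\asymp t^A$. A superscript $+$ denotes the
value of a quantity after one step.

\begin{lemma}\label{l:rot}
Fix $A$ and an integer $N\ge1$. For $z\neq0$, $\lambda>0$ and $\kappa\in[1/2,2]$, let
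\begin{equation}\label{zstep}
z^+=z-\kappa Nt^{N-1}(D\Phi^TD\Phi+\lambda I)^{-1}(\nabla t+e),\quad
h=\frac{t^{N-1}}{\sigma^2+\lambda},\quad \Lambda=\frac{\lambda}{(A+1)\sigma^2}.
\end{equation}
Suppose that $h$ and $\|e\|/\|z\|$ are small enough, depending only on $A$ and $N$.
\begin{itemize}
\item[(a)] We have $\|z^+-z\|\lesssim h\|z\|$, $|a^+-a|\lesssim h$ and
$t-t^+\asymp ht$.
\item[(b)] The polar angle of $z$ increases by an amount $\asymp h$, provided that
\begin{equation}\label{switch}
\Lambda\le1\ \text{ if } a\le\tfrac1{48},\qquad
\Lambda\ge10^4\ \text{ if } a\ge\tfrac1{12}.
\end{equation}
\item[(c)] Along an infinite sequence of such steps, with \eqref{switch} and with bounded
$\lambda_k$, we have $z_k\to0$ and the polar angle tends to $+\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
The matrix $D\Phi=\sigma I+z\nabla\sigma^T$ is homogeneous and has determinant
$(A+1)\sigma^2$. So both eigenvalues of $G_0=D\Phi^TD\Phi+\lambda I$ are
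$\asymp\sigma^2+\lambda$, and (a) follows.

Let $Q$ be the counterclockwise rotation by $\pi/2$, and let
$T=Q\nabla t=(-2z_2,4z_1)^T$. Direct calculation gives
\[
T^Tz=2ta,\qquad T^T\nabla(ta)=2tb,\qquad T^T\nabla(tb)=-16ta,
\]
and therefore $T^T\nabla H=2t^2\bigl(2-(1+4a)^2\bigr)$. Using
$G_0^{-1}=QG_0Q^T/\det G_0$ and $D\Phi\,z=(A+1)\Phi$, we obtain
\[
-(Qz)^TG_0^{-1}\nabla t=\frac{z^TG_0T}{\det G_0}
=\frac{2t(A+1)\sigma^2}{\det G_0}\,(\beta+\Lambda a),\qquad
\beta=a+36\,\frac{t\|z\|^2}{H}\bigl(2-(1+4a)^2\bigr).
\]
Here $|a|\le1/\sqrt8$ and $1/8\le t\|z\|^2/H\le2$, so $\beta\ge-300$. If $a\le1/12$, then
$2-(1+4a)^2\ge2/9$ and so $\beta\ge1/2$. In each of the ranges $a\le1/48$,
$1/48\le a\le1/12$ and $a\ge1/12$, condition \eqref{switch} now gives
$\beta+\Lambda a\ge(1+\Lambda)/48$. Hence $(Qz)^T(z^+-z)\gtrsim h\|z\|^2$, which with (a)
proves (b).

In (c), $t_k$ decreases. If its limit were positive, $h_k$ would be bounded away from
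zero, contradicting (a). So $t_k\to0$. By (a) this forces $\sum h_k=\infty$, and (b)
applies.
\end{proof}

\section{Local convergence}\label{s:loc}

\subsection{Below the threshold}

\begin{theorem}\label{t:pos}
Let $\{x_k\}$ be generated by LMMSS with line search, and let Assumptions~\ref{a:comp}
and~\ref{a:loj} hold at a limit point $x^*$. Suppose that
$\|g_k\|^r\lesssim\lambda_k\lesssim1$ whenever $x_k\in B(x^*,\delta)$, where $r\ge0$ and
\[
\chi:=1-\theta(1+r/2)>0 .
\]
Then $\sum\|x_{k+1}-x_k\|<\infty$, $x_k\to x^*\in X^*$, and
$\|x_k-x^*\|\lesssim(\phi(x_k)-\phi(x^*))^\chi$ for large $k$.
\end{theorem}

\begin{proof}
The gaps $e_k=\phi(x_k)-\phi(x^*)$ decrease strictly to zero. If
$x_k\in B(x^*,\delta)$, then \eqref{step}, Assumption~\ref{a:loj} and concavity give
\begin{equation}\label{tele}
\|x_{k+1}-x_k\|\lesssim(e_k-e_{k+1})\,e_k^{\chi-1}\lesssim e_k^\chi-e_{k+1}^\chi .
\end{equation}
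Choose $k_0$ with $\|x_{k_0}-x^*\|$ and $e_{k_0}$ small. Summing \eqref{tele} shows by
induction that all later iterates lie in the ball, and gives the finite length and the
stated bound. Finally, $\|g_k\|^{2+r}\lesssim\Delta_k\to0$ by \eqref{step}.
\end{proof}

For $\theta=1-1/q$, the condition $\chi>0$ reads $r<2/(q-1)$.

\subsection{Above the threshold}\label{s:above}

Let $q\ge4$ be even, let $2/(q-1)<r<2$, and let $\lambda=\rho(\|\nabla\phi\|)$, where
$\rho$ is a damping function of exponent $r$. Fix an integer $K\ge8/r$. Choose integers
$N$ and $c>K$ such that, with $D=N-c-2K-3$ and $E=c+4K+6$,
\begin{equation}\label{par}
\begin{aligned}
qc&\ge N+2K+3, &\qquad N-2c&\ge8K+28,\\
N-r(D+K)&\ge4K+8, & (1+r)D&\ge N+E+1,
\end{aligned}
\end{equation}
and $rD\ge144$. To see that this is possible, let $N\to\infty$ with $c/N\to\tau$. The
conditions eventually hold if
\[
\tau>1/q,\qquad \tau<1/2,\qquad r(1-\tau)<1,\qquad \tau<r/(2+r).
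\]
Since $2/(q-1)<r<2$, every $\tau$ slightly below $r/(2+r)$ qualifies. Let $A$ be the even
integer with $rD+2\le A<rD+4$.

The variables are $x=(z,y,v,u,w)\in\R^2\times\R^4$, and $L^TL$ is the identity on at
least the first five. For $z\ne0$ put
\begin{gather*}
V=\frac{v}{t^2},\qquad U=\frac{uv}{t^{2K+5}},\qquad P_0=t^cu,\qquad P=w+P_0,\\
Y=1+t(y-a)^2+t(V^2-24a)^2+2t(V-t^K)^2,\\
R=t^{N-2c-4K-10}\,v^2\,(4U^2-10U+7)\,Y .
\end{gather*}
By the second condition in \eqref{par}, $R$ extends to a polynomial. It is nonnegative
and does not depend on $w$. We define $F$ by \eqref{F} with
\begin{equation}\label{ex1}
\Psi=(\Phi(z),w),\qquad f=P^q+P^2R .
\end{equation}
With $\psi(U)=U^2(4U^2-10U+7)$ we have $\psi(1)=1$, $\psi'(U)=2U(U-1)(8U-7)$, and, where
$P_0\ne0$,
\begin{equation}\label{ff}
f=t^N\psi(U)\,Y\,(1+w/P_0)^2+P^q .
\end{equation}

The variables have the following roles. The quantity $V$ switches between the sizes $t^K$
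and $1$ according to the value of $a$. The variable $u$ keeps $U$ near $1$. The variable
$w$ hardly moves, but $\partial_wf$ dominates the gradient and is proportional to $V$, so
it passes the switch on to $\lambda$. The coordinate $y$ will not converge.

Consider the region $\Omega$ given by
\begin{equation}\label{reg}
0<t\le\bar t,\quad |y|\le1,\quad t^K/20\le V\le3,\quad |U-1|\le t^{2K+2},\quad
|w|\le t^E,
\end{equation}
where $\bar t$ is sufficiently small. Below, $o(\cdot)$ refers to $t\to0$, uniformly on
the region under consideration.

\begin{lemma}\label{l:one}
Let $x\in\Omega$ and $x^+=x+d$. Then $z^+$ has the form \eqref{zstep} with
$\kappa=1+o(1)$, $e=o(\|z\|)$ and $h=o(1)$. Moreover,
\begin{equation}\label{lam}
t^{rD+1}V^r\lesssim\lambda\lesssim t^{rD-1}V^r .
\end{equation}
The number $\mu=\kappa t^N/\lambda$ satisfies $\mu\asymp th(1+1/\Lambda)$ and
$\mu\lesssim t^{4K+7}$. With $\Gamma=t^K+(24a-1)V-V^3$,
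\begin{align}
y^+-y&=-(2+o(1))\,\mu t\,(y-a),\label{y}\\
V^+-V&=4\mu t^{-3}\bigl(\Gamma+o(V)\bigr),\label{V}\\
U^+-U&=-2\mu u^{-2}\bigl(U-1+o(t^{2K+2})\bigr),\label{U}\\
w^+-w&=o(ht^E).\label{w}
\end{align}
Finally,
\begin{equation}\label{unit}
d=o(1),\qquad \phi(x+d)-\phi(x)=(1+o(1))\nabla\phi^Td,\qquad
\|\nabla\phi\|^2=o(|\nabla\phi^Td|).
\end{equation}
\end{lemma}

\begin{proof}
On $\Omega$ we have $u=t^{2K+3}U/V$. Together with the first condition in \eqref{par},
this gives
\[
t^{2K+3}\lesssim u\lesssim t^{K+3},\qquad |w|/P_0\lesssim t^{2K+3},\qquad
P^q\lesssim t^{N+2K+3},\qquad |\Gamma|\lesssim V .
\]
Also $Y=1+O(t)$ and $\partial_VY=-4t\Gamma$. Differentiating \eqref{ff} yields
\begin{align*}
\nabla_zf&=Nt^{N-1}\bigl(\nabla t+o(\|z\|)\bigr), &
\partial_yf&=(2+o(1))\,t^{N+1}(y-a),\\
v\,\partial_vf&=-4t^{N+1}V\bigl(\Gamma+o(V)\bigr), &
u\,\partial_uf&=2t^N\bigl(U-1+o(t^{2K+2})\bigr),
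\end{align*}
and $\partial_wf=(2+o(1))t^N/P_0\asymp t^DV$. In $v\,\partial_vf$, the contribution of
$\psi'$ is $O(t^{N+2K+2})=o(t^{N+1}V^2)$.

The first five partial derivatives are $O(t^{N-2K-3})$, which is $o(t^DV)$ because $c>K$.
Hence $\|\nabla\phi\|\asymp t^DV\gtrsim t^{D+K}$. Let $\eta=1/(D+K)$. Then
$\|\nabla\phi\|^\eta\gtrsim t$, and $s^{r+\eta}\le\rho(s)\le s^{r-\eta}$ for small $s$.
This proves \eqref{lam}. The third condition in \eqref{par} now gives
$t^N/\lambda\lesssim t^{4K+7}$.

The matrix $G$ of Lemma~\ref{l:emb} is block diagonal. Its blocks are
$D\Phi^TD\Phi+\lambda I$ for $z$, the number $\lambda$ for each of $y,v,u$, and $1$ or
$1+\lambda$ for $w$. The claims on $\kappa$, $e$, $h$ and $\mu$, and \eqref{y}, follow
from \eqref{dir}. In addition,
\[
\frac{v^+-v}{v}=\frac{4\mu}{t^3V}\bigl(\Gamma+o(V)\bigr)=O(\mu t^{-3}),\qquad
\frac{u^+-u}{u}=-\frac{2\mu}{u^2}\bigl(U-1+o(t^{2K+2})\bigr),
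\]
and $t^+/t=1+O(h)=1+O(\mu/t)$. All these relative changes are $o(1)$, and
$\mu t^{-3}\lesssim\mu u^{-2}t^{2K+3}$. This proves \eqref{V} and \eqref{U}. By
\eqref{lam}, $h\gtrsim t^{N-rD}$, while $|w^+-w|\lesssim t^D$. So \eqref{w} follows from
the fourth condition in \eqref{par}.

It remains to prove \eqref{unit}. Clearly $d=o(1)$. Measure $z,y,v,u,w$ in the units
$\|z\|,1,v,u,P_0$, frozen at $x$. In these units the step is $o(1)$, and by \eqref{ff} the
second derivatives of $f$ along it are $O(t^N)$. The squares of the first four units are
$\gtrsim t^{4K+6}$, and $t^{N-4K-6}=o(\lambda)$. Also $t^N/P_0^2=o(1)$. Thus the Taylor
remainder is $o(d^TGd)=o(|\nabla f^Td|)$, which gives the second claim. Lastly,
$|\nabla f^Td|\gtrsim ht^N\gtrsim t^{2N-rD}$ and $\|\nabla\phi\|^2\lesssim t^{2D}$, and
the fourth condition in \eqref{par} implies $(2+r)D>2N$.
\end{proof}

\begin{lemma}\label{l:shoot}
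Let $(z_0,y_0,v_0,u_0)$ satisfy the first four conditions in \eqref{reg}. Then there is
$w_0$ for which all iterates of pure LMMSS lie in $\Omega$.
\end{lemma}

\begin{proof}
We first show that a step from $\Omega$ preserves the first four conditions. For $t$ this
is Lemma~\ref{l:rot}(a). By \eqref{y}, $y^+$ is a convex combination of $y$ and $a$.

By \eqref{V}, both $V$ and $V/t^K$ change by a factor $1+o(1)$. If $V\ge2.9$, then
$\Gamma\le-2$ and $V$ decreases. If $V\le t^K/15$, then $\Gamma\ge t^K-10V\ge5V$, so
$V/t^K$ increases. Hence the bounds on $V$ persist.

Put $\xi=\mu u^{-2}$, so that $\xi=o(1)$ and $h=o(\xi)$. By \eqref{U},
\[
|U^+-1|\le(1-2\xi+o(\xi))\,t^{2K+2}\le(t^+)^{2K+2}.
\]

Now let $s=w/t^E$. By \eqref{w}, $s^+=(t/t^+)^Es+o(h)$, where $(t/t^+)^E-1\asymp h$. So
$s=1$ implies $s^+>1$, and $s=-1$ implies $s^+<-1$. Let $I_+$ and $I_-$ be the sets of
$s_0\in[-1,1]$ for which $s_k$ leaves $[-1,1]$, and first does so to the right and to the
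left, respectively. They are disjoint, and $\pm1\in I_\pm$.

Suppose that $s_0\in I_+$, with first exit at index $k$. Then $s_j>-1$ for $j\le k$, and
$s_k>1$. The iteration is continuous, so these inequalities persist for nearby initial
values. Thus $I_+$ is relatively open, and likewise $I_-$. By connectedness, they do not
cover $[-1,1]$.
\end{proof}

\begin{lemma}\label{l:switch}
Let the iterates of pure LMMSS lie in $\Omega$, and let $1/32<a_0<1/16$. Then
$\Lambda_k\lesssim t_k^3$ if $a_k\le1/48$, and $\Lambda_k\gtrsim1/t_k$ if
$a_k\ge1/12$. In particular, \eqref{switch} holds at every step.
\end{lemma}

\begin{proof}
Here $\varepsilon$ denotes positive constants. Recall that
$h/t^2\lesssim\mu t^{-3}=o(1)$.

Suppose that $a_k\le1/48$. Let $j$ be the least index with $a_i\le1/32$ for
$j\le i\le k$. Then $j\ge1$ and $a_j\ge1/32-o(1)$, so Lemma~\ref{l:rot}(a) gives
$\sum_{i=j}^{k-1}h_i\gtrsim1$. Put $Z=V/t^K$. If $a\le1/32$ and $Z\ge8$, then
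$\Gamma\le-V/8$. Hence \eqref{V} gives
$Z^+\le\max\{9,(1-\varepsilon h/t^2)Z\}$ whenever $a\le1/32$. Since $t_i\le t_j$,
\[
Z_k\le\max\bigl\{9,\ 3t_j^{-K}\exp(-\varepsilon/t_j^2)\bigr\}=9
\]
for small $\bar t$. By \eqref{lam} and the choice of $A$ and $K$, we get
$\Lambda_k\lesssim t_k^{rK-5}\le t_k^3$.

Suppose that $a_k\ge1/12$, and define $j$ in the same way from the condition
$a_i\ge1/16$. If $a\ge1/16$ and $V\le1/2$, then $\Gamma\ge V/4$. Hence
$V^+\ge\min\{1/3,(1+\varepsilon h/t^2)V\}$ whenever $a\ge1/16$, and
\[
V_k\ge\min\bigl\{1/3,\ \tfrac1{20}t_j^K\exp(\varepsilon/t_j^2)\bigr\}=1/3 .
\]
By \eqref{lam}, $\Lambda_k\gtrsim t_k^{rD+1-A}\ge1/t_k$.
\end{proof}

\begin{theorem}\label{t:main}
Let $q\ge4$ be even, $2/(q-1)<r<2$, $n\ge6$ and $\rank L\ge5$. There is a real analytic
$F:\R^n\to\R^m$, with $m\ge n$, that has the following properties.
\begin{itemize}
\item[(a)] Completeness holds uniformly. The set $X^*$ is a smooth hypersurface of global
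minimizers. For all $x\in\R^n$,
\[
(\phi(x)-\min\phi)^{1-1/q}\lesssim\|\nabla\phi(x)\|,\qquad
\dist(x,X^*)^{q-1}\lesssim\|\nabla\phi(x)\| .
\]
\item[(b)] Let $\rho$ be any damping function of exponent $r$, and let
$\nu,\zeta\in\,]0,1[$. There are initial points arbitrarily close to $0\in X^*$ from which
LMMSS with line search and $\lambda_k=\rho(\|g_k\|)$ takes $\alpha_k=1$ for all $k$, stays
bounded, and has every point of a fixed nondegenerate segment of $X^*$ as a limit point.
\end{itemize}
\end{theorem}

\begin{proof}
Take $F$ from \eqref{ex1}. Completeness holds because every coordinate that is not damped
is a component of $\Psi$. We have
\[
P\,\partial_wf=qP^q+2P^2R\ge2f,\qquad |P|\le f^{1/q}.
\]
So $|\partial_wf|\ge2f^{1-1/q}\ge2|P|^{q-1}$. Thus $X^*$ is the graph $\{w=-t^cu\}$, on
which $f=0$, and $\dist(x,X^*)\le|P|$. Since $\nabla\phi=(1+f)\nabla f$ and
$\phi-\min\phi=f(1+f/2)$, part (a) follows.

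For (b), take $z_0$ small with $1/32<a_0<1/16$, and let $y_0=0$ and $V_0=U_0=1$. Take
$w_0$ from Lemma~\ref{l:shoot}. By \eqref{unit}, the line search accepts every unit step.
By Lemmas~\ref{l:switch} and~\ref{l:rot}, $z_k\to0$ and its polar angle tends to infinity,
with increments tending to zero. By \eqref{reg}, $v_k,u_k,w_k\to0$.

If $a\le1/48$, then $\Lambda\lesssim t^3$. So the coefficient $\xi=(2+o(1))\mu t$ in
\eqref{y} satisfies $h/t\lesssim\xi\le1$, and
\[
|y^+-a^+|\le(1-\xi)|y-a|+Ct\,\xi .
\]
Given $k$ with $a_k\le0$, let $j$ be the least index with $a_i\le1/48$ for
$j\le i\le k$. As before, $\sum_{i=j}^{k-1}h_i\gtrsim1$, so
\[
|y_k-a_k|\le2\exp(-\varepsilon/t_j)+Ct_j .
\]
Since $a$ exceeds $1/48$ in every turn, $j\to\infty$ as $k\to\infty$. Hence
$y_k-a_k\to0$ along the indices with $a_k\le0$. Along these indices $a_k$ accumulates on
all of $[-1/\sqrt8,0]$, and therefore so does $y_k$.
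\end{proof}

\begin{remark}\label{r:alg}
Algorithm~1 of \cite{FBGB} has two further tests. One accepts a unit step that reduces the
gradient norm enough. The other replaces $d_k$ if it is too long or if
$|g_k^Td_k|/\|g_k\|^2$ is too small. By \eqref{unit}, neither changes the sequence above
when $z_0$ is small. So Theorem~\ref{t:main} also applies to that algorithm.
\end{remark}

\begin{corollary}\label{c:iff}
Let $n\ge6$ and $\rank L\ge5$. Consider LMMSS with line search and
$\lambda_k=\rho(\|g_k\|)$, where $\rho$ is a damping function of exponent $r\in[0,2[$, on
analytic problems with uniform completeness.
\begin{itemize}
\item[(a)] Every bounded run on every such problem converges if and only if $r=0$.
\item[(b)] Let $q\ge4$ be even and $r\ne2/(q-1)$. Restrict the problems to those with
{\L}ojasiewicz exponent $1-1/q$ at every point. Then every bounded run converges if and
only if $r<2/(q-1)$.
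\end{itemize}
\end{corollary}

\begin{proof}
For each $r'>r$ we have $s^{r'}\lesssim\rho(s)\lesssim1$ on bounded intervals. Sufficiency
follows from Theorem~\ref{t:pos} with $r'$ close to $r$. Necessity follows from
Theorem~\ref{t:main}; in (a), choose an even $q>1+2/r$.
\end{proof}

\subsection{An open set of initial points}\label{s:open}

The value $w_0$ in Lemma~\ref{l:shoot} is specially chosen. If we give up control of the
{\L}ojasiewicz exponent, no such choice is needed.

\begin{theorem}\label{t:open}
Let $0<r<2$ and $\rank L\ge4$. There are a real analytic $F$ with uniform completeness,
and a nonempty open set of initial points, from which pure LMMSS with
$\lambda_k=\|g_k\|^r$ stays bounded and accumulates on a nondegenerate segment of global
minimizers. If $r<2/3$, the same holds for LMMSS with line search.
\end{theorem}

\begin{proof}
Since $\max\{2,1/r\}<1+2/r$, we can choose an even $A\ge264$ and an integer $N$ with
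\begin{equation}\label{par2}
\max\{2A+121,\ 1+(A+60)/r\}<N<A+2A/r .
\end{equation}
If $r<2/3$, we can also require $N<A/2+A/r$. The variables are
$(z,y,w)\in\R^2\times\R^2$, all of them damped. Define $F$ by \eqref{F} with
$\Psi=(\Phi(z),w)$ and
\[
f=t^N+t^{N+1}(y-b)^2+(1+\ell)w^2,\qquad
\ell=(A+1)\sigma^2\Bigl[\bigl(\tfrac56(1+4a)\bigr)^{120}+t^{60}\Bigr].
\]
Both are nonnegative polynomials, and $t^{A+60}\lesssim\ell\lesssim t^A$ for small $t$.
We show that $\lambda$ tracks $\ell$.

Suppose that $0<t\le\bar t$, $|y|\le2$ and $|w|^r\asymp\ell$. By \eqref{par2},
\[
\nabla_zf=Nt^{N-1}\bigl(\nabla t+o(\|z\|)\bigr),\qquad
\|\nabla_zf\|+|\partial_yf|=o(|w|).
\]
Hence $\lambda=(1+o(1))c_0|w|^r$, where the constant $c_0>0$ accounts for the change of
variables in Remark~\ref{r:L}. Put $X=\log(c_0|w|^r/\ell)$, and consider the region
\[
0<t\le\bar t,\qquad |y|\le2,\qquad |X|\le1/2 .
\]
It has nonempty interior, and on it $\ell/2\le\lambda\le2\ell$ and
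$h\asymp t^{N-A-1}$. By \eqref{par2} and $r<2$,
\[
\kappa-1=O(t^N+w^2)=o(\ell),\qquad \ell^+/\ell-1=O(t^{-60}h)=o(\ell).
\]
It follows that
\[
w^+=\Bigl(1-\frac{2\kappa(1+\ell)}{1+\lambda}\Bigr)w
=-\bigl(1+2(\ell-\lambda)+o(\ell)\bigr)w,\qquad
X^+=X+2r\ell\bigl(1-\exp X+o(1)\bigr).
\]
So $|X^+|\le1/2$. Also $y^+=y-\xi(y-b)$, where
$\xi=2\kappa t^{N+1}/\lambda\in\,]0,1[$. Thus the region is invariant.

We have $|\frac56(1+4a)|\le65/72$ for $a\le1/48$, and $\frac56(1+4a)\ge10/9$ for
$a\ge1/12$. Since $(65/72)^{120}<10^{-5}$ and $(10/9)^{120}>10^5$, condition
\eqref{switch} holds. By Lemma~\ref{l:rot}, $z_k$ spirals into the origin, and so
$w_k\to0$.

Fix a ray on which $a=-1/4$. On it $b$ has a constant value $b_*=\pm1/\sqrt2$, and both
signs occur. Suppose that $z_k$ has just crossed the ray. Follow the iterates until the
polar angle has advanced by $t_k^{1/2}$. Over these steps,
\[
\textstyle\sum h_i\asymp t_k^{1/2},\qquad t_i\asymp t_k,\qquad
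|1+4a_i|\lesssim t_k^{1/2},\qquad b_i=b_*+o(1).
\]
Hence $\Lambda_i\lesssim t_k^{60}$ and
$\sum\xi_i\gtrsim\sum t_i^2h_i/\Lambda_i\to\infty$. So $y=b_*+o(1)$ at the end of these
steps. As $y_{k+1}-y_k\to0$, the sequence $y_k$ accumulates on all of
$[-1/\sqrt2,1/\sqrt2]$. At the corresponding limit points $f=0$.

Finally, let $N<A/2+A/r$. Then $w^2=o(ht^N)$, while
$|\nabla f^Td|\gtrsim ht^N+\lambda(y^+-y)^2$. The Taylor remainder of $f$ is
$O\bigl(w^2+t^Nh^2+t^N(y^+-y)^2\bigr)=o(|\nabla f^Td|)$. So \eqref{unit} holds, and every
unit step is accepted.
\end{proof}

\section{Global convergence}\label{s:glob}

In the constructions above, very small damping is used while the gradient decreases
slowly. The following rule prevents this, and still solves one linear system per
iteration.

\medskip\noindent\textbf{Algorithm 1.} Choose $x_0$, $\nu\in\,]0,1/2[$ and
$\zeta,\vartheta\in\,]0,1[$. For $k=0,1,\dots$:
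\begin{enumerate}
\item If $g_k=0$, stop.
\item Set
\[
\lambda_k=\begin{cases}
1,&\text{if $k=0$ or $\alpha_{k-1}<1$},\\
\min\{1,\|g_k\|\},&\text{if $\alpha_{k-1}=1$ and }
\|g_k\|\le\vartheta\min_{j<k}\|g_j\|,\\
1/\log(3+1/\|g_k\|),&\text{otherwise}.
\end{cases}
\]
\item Compute $d_k$ from \eqref{lm} and $\alpha_k$ from \eqref{armijo}, and set
$x_{k+1}=x_k+\alpha_kd_k$.
\end{enumerate}

\begin{theorem}\label{t:alg}
Let $F$ be real analytic. Suppose that Algorithm~1 generates an infinite sequence with a
limit point $x^*$ at which Assumption~\ref{a:comp} holds.
\begin{itemize}
\item[(a)] We have $\sum\|x_{k+1}-x_k\|<\infty$ and $x_k\to x^*\in X^*$.
\item[(b)] Under Assumption~\ref{a:eb}, the convergence is R-linear.
\item[(c)] Under Assumptions~\ref{a:eb} and~\ref{a:S}, we have $\alpha_k=1$ and
$\lambda_k=\|g_k\|$ for large $k$, and $\dist(x_k,X^*)$ converges quadratically to zero.
\end{itemize}
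\end{theorem}

\begin{proof}
(a) Assumption~\ref{a:loj} holds with some $\theta$. Choose $r>0$ with
$\theta(1+r/2)<1$, and let $e_k=\phi(x_k)-\phi(x^*)$. Suppose that
$x_k\in B(x^*,\delta)$. Then $\|g_k\|\lesssim\lambda_k\le1$ in all three cases of Step~2.
In the first and third cases $\lambda_k\gtrsim\|g_k\|^r$, so \eqref{tele} holds. If $k$ is
the $i$th index at which the second case occurs, then
$\|g_k\|\le\vartheta^i\|g_0\|$, and \eqref{step} gives
\[
\|x_{k+1}-x_k\|^2\lesssim e_k/\|g_k\|\lesssim\|g_k\|^{1/\theta-1}
\lesssim\vartheta^{\,i(1/\theta-1)} .
\]
The resulting bounds on the step lengths are summable in $i$. The induction in the proof
of Theorem~\ref{t:pos} therefore applies from a sufficiently late index. Also
$\|g_k\|^3\lesssim\Delta_k\to0$.

(b) By Remark~\ref{r:eb} we may take $\theta=1/2$. Of any two consecutive steps, one has
$\alpha_k=1$ or $\lambda_k=1$. For that step, \eqref{step} gives
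$e_k-e_{k+1}\gtrsim\|g_k\|^2\gtrsim e_k$. So $e_k\to0$ R-linearly.
Theorem~\ref{t:pos} with $r=1$ gives $\|x_k-x^*\|\lesssim e_k^{1/4}$.

(c) Let $k$ be large, let $\bar x_k$ be a point of $X^*$ nearest to $x_k$, and put
$s_k=x_k-\bar x_k$. Then $\|s_k\|\asymp\|g_k\|$. By Remark~\ref{r:eb},
$\|S(x_k)\|\lesssim\|g_k\|$, and so
\[
g_k=J_k^TJ_ks_k+O(\|g_k\|^2).
\]
Let $W=J_k^TJ_k+\lambda_kL^TL$. The vector $s'=W^{-1}J_k^TJ_ks_k$ minimizes
$\|J_k(s-s_k)\|^2+\lambda_k\|Ls\|^2$ over $s$. Comparison with $s=s_k$ shows that
$\|Ls'\|$ and $\|J_k(s'-s_k)\|$ are at most $\|Ls_k\|$. By completeness,
$\|s'\|\lesssim\|s_k\|$. Hence
$\|d_k\|\lesssim\|g_k\|+\|g_k\|^2/\lambda_k\lesssim\|g_k\|$. Taylor expansion now gives
\[
\phi(x_k+d_k)-\phi(x_k)\le\tfrac12g_k^Td_k+O(\|g_k\|^3),\qquad
\nabla\phi(x_k+d_k)=-\lambda_kL^TLd_k+O(\|g_k\|^2).
\]
Since $-g_k^Td_k\gtrsim\|g_k\|^2$ and $\nu<1/2$, eventually $\alpha_k=1$ and
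$\|g_{k+1}\|\lesssim\lambda_k\|g_k\|$. The first case of Step~2 then ceases to occur, so
$\lambda_k\to0$ and $\|g_{k+1}\|/\|g_k\|\to0$. Consequently the second case occurs for all
large $k$, and $\|g_{k+1}\|\lesssim\|g_k\|^2$. As $\|g_k\|\asymp\dist(x_k,X^*)$, the
proof is complete.
\end{proof}

\section{Illustrative examples}\label{s:ex}

\textbf{Example 1.} (The standard damping.) For $r=1$ and $q=4$, the conditions
\eqref{par} hold with
\[
K=8,\qquad c=96,\qquad N=365,\qquad D=250,\qquad E=134,\qquad A=252 .
\]
Then \eqref{ex1} defines an explicit map $F:\R^6\to\R^7$ with $\min\phi=2$ and
$\|\nabla\phi(x)\|\ge2\dist(x,X^*)^3$ on $\R^6$. With $\lambda_k=\|g_k\|$, both the
classic method and LMMSS with $L=[\,I_5\ \ 0\,]$ have bounded nonconvergent runs.
Theorem~\ref{t:pos} shows that, on the same problem, every bounded run with line search
converges if $\lambda_k=\|g_k\|^r$ and $r<2/3$.

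\medskip\noindent
\textbf{Example 2.} (The role of memory.) Let $n\ge6$, $L=I$ and $F(x)=(x,1)$. With
$\lambda_k=\rho(\|g_k\|)$, the unit step gives
$x_{k+1}=\lambda_kx_k/(1+\lambda_k)$. An order of convergence above one therefore requires
the exponent of $\rho$ to be positive. By Corollary~\ref{c:iff}(a), no damping function of
exponent in $[0,2[$ provides both such an order and convergence of all bounded runs on
analytic problems. Algorithm~1 provides both.

\section{Final remarks}\label{s:fin}

For the damping $\lambda_k=\|\nabla\phi(x_k)\|^r$ with $0<r<2$, analyticity cannot replace
the error bound in the convergence theory of nonzero residual problems. With a line search
and completeness, the size of the residual imposes no restriction. What matters is the
balance between $r$ and the degeneracy of the minimum: for the exponents $1-1/q$ with
$q\ge4$ even, the threshold is $r=2/(q-1)$.

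Several cases remain open. We have not treated the borderline $r=2/(q-1)$, exponents
$r\ge2$, or dimensions and ranks below those stated. For $2/3\le r<2$ we do not know
whether the method with line search can fail from an open set of initial points. Our
examples are specially built and have high degree. They delimit the convergence theorems
that are possible, and do not show that nonconvergence is typical.

\begin{thebibliography}{99}

\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of
descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16:531--547, 2005.

\bibitem{AAFV} M. Ahookhosh, F.~J. Arag\'on Artacho, R.~M.~T. Fleming, and P.~T. Vuong.
Local convergence of the Levenberg--Marquardt method under H\"older metric subregularity.
\emph{Adv. Comput. Math.}, 45, 2019. arXiv:1703.07461.

\bibitem{AFV} M. Ahookhosh, R.~M.~T. Fleming, and P.~T. Vuong. Finding zeros of H\"older
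metrically subregular mappings via globally convergent Levenberg--Marquardt methods.
arXiv:1812.00818, 2018.

\bibitem{Behling} R. Behling, D.~S. Gon\c{c}alves, and S.~A. Santos. Local convergence
analysis of the Levenberg--Marquardt framework for nonzero-residue nonlinear least-squares
problems under an error bound condition. \emph{J. Optim. Theory Appl.}, 183:1099--1122,
2019.

\bibitem{Bergou} E. Bergou, Y. Diouane, and V. Kungurtsev. Convergence and complexity
analysis of a Levenberg--Marquardt algorithm for inverse problems.
\emph{J. Optim. Theory Appl.}, 185:927--944, 2020.

\bibitem{Boos} E. Boos, D.~S. Gon\c{c}alves, and F.~S.~V. Baz\'an. Levenberg--Marquardt
method with singular scaling and applications. \emph{Appl. Math. Comput.}, 474:128688,
2024.

\bibitem{Damian} A. Damian, E. Nichani, and J.~D. Lee. Self-stabilization: the implicit
bias of gradient descent at the edge of stability. In \emph{International Conference on
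Learning Representations}, 2023.

\bibitem{FanYuan} J. Fan and Y. Yuan. On the quadratic convergence of the
Levenberg--Marquardt method without nonsingularity assumption. \emph{Computing}, 74,
2005.

\bibitem{FBGB} R. Filippozzi, E. Boos, D.~S. Gon\c{c}alves, and F.~S.~V. Baz\'an.
Convergence analysis of Levenberg--Marquardt method with Singular Scaling for nonzero
residual nonlinear least-squares problems. arXiv:2408.10370, 2024.

\bibitem{Fischer} A. Fischer. Local behavior of an iterative framework for generalized
equations with nonisolated solutions. \emph{Math. Program.}, 94:91--124, 2002.

\bibitem{Grandjean} V. Grandjean. Gradient trajectories for plane singular metrics I:
oscillating trajectories. \emph{Demonstratio Math.}, 47, 2014.

\bibitem{Loj} S. {\L}ojasiewicz. \emph{Ensembles semi-analytiques}. Lecture notes, IH\'ES,
1965.

\bibitem{YF} N. Yamashita and M. Fukushima. On the rate of convergence of the
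Levenberg--Marquardt method. In \emph{Topics in Numerical Analysis}, pages 239--249.
Springer, 2001.

\end{thebibliography}
\end{document}
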